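# FROM MONOTONE TO QUASIMONOTONE: NEARLY SHARP COMPLEXITY OF LIPSCHITZ VARIATIONAL INEQUALITY PROBLEMS WITH A DUAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how the cost of a variational inequality problem grows as the operator passes from monotone to quasimonotone. An operator has *distortion* at most $\Gamma$ if it becomes monotone after multiplication by some unknown, possibly discontinuous, function with values in $[1,\Gamma]$. Let the operator be $L$-Lipschitz, let a dual (Minty) solution lie within distance $R$ of the starting point, and put $K=LR/\varepsilon$. A deterministic self-adaptive method reaches residual $\varepsilon$ in any real Hilbert space with $O(K\min\{\sqrt{1+\log\Gamma},K\})$ operator evaluations. For every $\Gamma$, no dimension-free bound, even for a randomized method, is smaller by more than a factor $O(\log^3K)$. Thus every exponent of $K$ between 1 and 2 occurs. We also obtain a strongly convergent method, with an evaluation bound, for the split variational inequality and fixed point problem with a common dual solution.

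*2020 Mathematics Subject Classification:* 47H05, 47J20, 47J25, 65K15, 90C60.

*Keywords:* Quasimonotone operator, split variational inequality problem, oracle complexity, lower bound.

## 1. Introduction

Throughout, $Q$ is a nonempty, closed and convex set in a real Hilbert space $H$, and $A:Q\to H$ is an operator. The variational inequality problem (VIP) asks for

$$y\in Q\quad\text{with}\quad\langle Ay,v-y\rangle\ge0,\ \forall v\in Q. \tag{1.1}$$

Its solution set is $VI(A,Q)$. The set of *dual solutions* is

$$MVI(A,Q)=\{z\in Q:\langle Av,v-z\rangle\ge0,\ \forall v\in Q\}.$$

We measure accuracy at $y\in Q$ by $\operatorname{res}_A(y)=\operatorname{dist}(0,Ay+N_Q(y))$, where $N_Q$ is the normal cone.

Suppose that $A$ is $L$-Lipschitz and that a dual solution lies within distance $R$ of the starting point. Put $K=LR/\varepsilon$. The extragradient method of Korpelevich [10],

$$y_n=P_Q(x_n-\lambda Ax_n),\qquad x_{n+1}=P_Q(x_n-\lambda Ay_n), \tag{1.2}$$

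reaches residual $\varepsilon$ with $O(K^2)$ evaluations of $A$; see [6]. For monotone $A$, pulling the iterates towards an anchor lowers this to $O(K)$, which is optimal; see [3, 7, 18]. Bounds logarithmic in $1/\varepsilon$ are known [2], but they grow with the dimension.

Censor et al. [5] introduced the split VIP, in which two inequalities are coupled by a bounded linear operator $T:H_1\to H_2$. Peter et al. [13] allowed quasimonotone operators and added a quasinonexpansive mapping $S$. Their problem is to find a point of

$$\Omega=\{x\in VI(B,C)\cap\operatorname{Fix}(S):Tx\in VI(A,Q)\}. \tag{1.3}$$

They sought a self-adaptive method with both a weaker monotonicity assumption and a better rate of convergence.

**Remark 1.1.** Three observations motivate the present work.

1. No rate is proved in [13]. The bounds $O(K)$ and $O(K^2)$ do not say how much speed must be lost for a given loss of monotonicity.
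2. The nonmonotone test operator of [13], $Bx=(5-\|x\|)x$ on the ball of radius 3, is a scalar function times a monotone operator. This suggests measuring the loss of monotonicity by the range of that function.
3. The passage from (4.2) to (4.3) in [13] treats a solution as a dual solution. Quasimonotonicity does not justify this: for $Ay=y^2$ on $[-1,1]$, the point $0$ is a solution but not a dual solution. As in [11], we assume that a dual solution exists.

Our purpose is to find the trade-off between monotonicity and speed. For distortion $\Gamma\in[1,\infty]$ (Definition 2.2), put

$$\Psi(K,\Gamma)=K\min\{\sqrt{1+\log\Gamma},\,K\}. \tag{1.4}$$

We prove the following for Lipschitz operators.

1. If a dual solution lies within distance $R$ and $K\ge1$, then $O(\Psi(K,\Gamma))$ evaluations suffice for (1.1). The method knows $R$, but not $L$, $\Gamma$ or the multiplier (Theorem 4.4).
2. For every $\Gamma$ and all large $K$, any randomized method needs at least a constant times $\Psi(K,\Gamma)/\log^3K$ evaluations on some quasimonotone problem of this class in high dimension (Theorem 5.4). In particular, if $\log\Gamma=K^{2\beta}$ with $0\le\beta\le1$, the complexity is $K^{1+\beta+o(1)}$.
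3. If (1.3) has a common dual solution and $S$ is continuous, a method that needs none of $L$, $\Gamma$, $R$, $\|T\|$ converges strongly to a point of $\Omega$. Weak continuity is not required. Its cost is $O(\Psi(K,\Gamma))$ when $\|T\|$ is bounded by a constant and the coupling tolerance is a fixed multiple of $R$ (Theorem 4.5).

We count operator evaluations. Convex subproblems that involve no evaluation are solved exactly and are not counted.

The closest work known to us is that of Rudomanov et al. [14] on monotone operators with $\|DF\|\le L_0+L_1\|F\|$. Their analysis of a moving anchor method also has a logarithm under a square root, and their lower bound also uses an implicitly defined chain. There the monotone operator is observed and satisfies a regularity condition. Here neither is assumed, and the resulting complexity is different.

Moving anchors are due to Alcala et al. [1], and steps restricted to a ball are studied in [8]. Our starting phase is a projection method of the type in [15], and our outer loop is the shrinking projection method [16]. Hiding a chain in a random frame is a standard device [4, 12, 17].

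Section 2 introduces the distortion and Section 3 states the algorithms. Section 4 proves the upper bounds, Section 5 constructs the worst-case example, and Section 6 concludes.

## 2. Preliminaries

We write $P_Q$ for the metric projection and $a_+=\max\{a,0\}$. Logarithms are natural unless a base is shown. For nonzero $u,u'\in H$,

$$\left\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\right\|\le\frac{2\|u-u'\|}{\|u\|}. \tag{2.1}$$

**Definition 2.1.** An operator $A$ is called

- (a) monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
- (b) pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- (c) quasimonotone if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

A mapping $S$ is quasinonexpansive if $\|Sx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}(S)$.

For continuous $A$ one has $MVI(A,Q)\subset VI(A,Q)$, with equality if $A$ is pseudomonotone. The definitions also give

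$$\langle u,y-z\rangle\ge0\qquad\text{for } u\in Ay+N_Q(y),\ z\in MVI(A,Q). \tag{2.2}$$

**Definition 2.2.** Let $U\subset Q$ and $1\le\Gamma<\infty$. The operator $A$ has *distortion at most $\Gamma$ on $U$* if there is a function $\mu:U\to[1,\Gamma]$ such that $y\mapsto\mu(y)Ay$ is monotone on $U$. The value $\Gamma=\infty$ imposes no condition.

Such rescalings also occur in demand theory [9]. The next lemma uses the classical construction of a potential from chains. It shows that bounded distortion is a quantitative form of quasimonotonicity.

**Lemma 2.3.** *The distortion of $A$ on $U$ is at most $\Gamma<\infty$ if and only if*

$$\prod_{i=1}^k\langle Ay_{i-1},y_i-y_{i-1}\rangle\le\Gamma\prod_{i=1}^k\langle Ay_i,y_i-y_{i-1}\rangle$$

*for every chain $y_0,\dots,y_k\in U$ in which all factors on the left are positive.*

*Proof.* For necessity, multiply the monotonicity inequalities for $\mu A$ along the chain.

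Conversely, the case $k=1$ shows that the factors on the right are positive. Let $\mu(y)$ be the supremum of the left product divided by the right product, over all such chains ending at $y$, including $k=0$. Then $1\le\mu\le\Gamma$. If $\langle Ay,y'-y\rangle>0$, appending $y'$ to a chain gives

$$\mu(y)\langle Ay,y'-y\rangle\le\mu(y')\langle Ay',y'-y\rangle.$$

The case $\langle Ay',y-y'\rangle>0$ is symmetric. In the remaining case, the left side is nonpositive and the right side is nonnegative. □

**Remark 2.4.** Monotone operators have distortion 1, and the operator in Remark 1.1(2) has distortion at most $5/2$.

More generally, let $A=\varphi M$, where $M$ is monotone, $\|M\|\le\beta$ on $Q$, and $\varphi:Q\to[0,1]$ is arbitrary. Then $A$ is quasimonotone, but need not be pseudomonotone. For $\varepsilon\le\beta$, the choice $\mu=1/\varphi$ shows that its distortion on $\{\|Ay\|>\varepsilon\}$ is at most $\beta/\varepsilon$.

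## 3. Proposed algorithm

**Assumption 3.1.** For problem (1.3) we impose the following conditions.

**Condition A:**

1. $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $T:H_1\to H_2$ is bounded and linear.
2. $B:C\to H_1$ and $A:Q\to H_2$ are $L$-Lipschitz.
3. $S:H_1\to H_1$ is continuous and quasinonexpansive.
4. $\Omega_D:=\{x\in MVI(B,C)\cap\operatorname{Fix}(S):Tx\in MVI(A,Q)\}\ne\emptyset$.

**Condition B:** The positive tolerances $\varepsilon_i$ and $\delta_i$ tend to zero.

An *$(\varepsilon,\delta)$-solution* of (1.3) is a triple $(x,v,y)\in H_1\times C\times Q$ with

$$\operatorname{res}_B(v),\ \operatorname{res}_A(y)\le\varepsilon,\qquad\|x-Sx\|,\ \|v-x\|,\ \|y-Tx\|\le\delta.$$

The first algorithm treats one operator. It returns either an approximate solution near a centre $q_0$, or a *cut* that separates $q_0$ from the dual solutions.

**Algorithm 3.2.**

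**Initialization Step:** Given $A$, $Q$, $q_0\in H$ and $\varepsilon,\delta>0$, set $k=1$ and $\hat L=\varepsilon/\delta$.

The algorithm keeps an anchor $q$, a point $y\in Q$ and a vector $u\in Ay+N_Q(y)$. For their current values we write

$$g=u/\|u\|,\qquad d=\langle g,q-y\rangle.$$

It uses two operations.

- *Test$(\bar y,y)$:* If $\|Ay-A\bar y\|>\hat L\|y-\bar y\|$, double $\hat L$ and go to Step 1.
- *Move:* Replace $(q,\Sigma)$ by $(q-dg,\Sigma+d^2)$. If now $\Sigma+\|q-q_0\|^2\ge\delta^2/4$, return the cut $a=(q_0-q)/\|q_0-q\|$.

**Step 1:** Set $q=q_0$, $\Sigma=0$, $r=\delta/(2k)$ and $s=r/8$.

**Step 2:** Compute

$$\bar y=P_Qq,\qquad y=P_Q\Big(q-\frac{A\bar y}{2\hat L}\Big),\qquad u=2\hat L(q-y)+Ay-A\bar y.$$

Perform Test$(\bar y,y)$. If $\|q-y\|>r/2$, perform a Move and repeat Step 2.

**Step 3:** If $\min\{\|u\|,\|Ay\|\}\le\varepsilon$, return $y$. Otherwise do the following, in order.

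- (a) While $\|u\|\le200\hat Ls$, halve $s$.
- (b) If $d>r/144$, perform a Move.
- (c) If, since the last visit to Step 1, Step 4 has been executed more than $310k^2r/s$ times with the present $s$, double $k$ and go to Step 1.

**Step 4:** Put $b=s/(8r)$ and $\sigma=s+bd$. Compute

$$w=y+b(q-y),\qquad\bar y=P_Q(w-\sigma g),$$

$$y^+\in\operatorname{argmin}\{\langle A\bar y,v\rangle:v\in Q,\ \|v-w\|\le\sigma\}. \tag{3.1}$$

Let $\nu\ge0$ be a multiplier for (3.1), that is,

$$\nu(w-y^+)-A\bar y\in N_Q(y^+),\qquad\nu(\sigma-\|w-y^+\|)=0.$$

Put $u^+=\nu(w-y^+)+Ay^+-A\bar y$ and perform Test$(\bar y,y^+)$. Replace $(y,u)$ by $(y^+,u^+)$ and go to Step 3.

If $\nu>0$, then $y^+=P_Q(w-A\bar y/\nu)$. Thus (3.1) is a projection step whose step size solves a scalar equation.

**Algorithm 3.3.**

**Initialization Step:** Choose $x_0\in H_1$. Set $E=H_1$ and $i=1$.

**Step 1:** Put $x=P_Ex_0$. If $\|x-Sx\|>\delta_i$, set $a=(x-Sx)/\|x-Sx\|$ and go to Step 4.

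**Step 2:** Apply Algorithm 3.2 to $(B,C,x,\varepsilon_i,\delta_i)$. If it returns a cut $a$, go to Step 4. Otherwise call its output $v$.

**Step 3:** Apply Algorithm 3.2 to $(A,Q,Tx,\varepsilon_i,\delta_i)$. If it returns a cut $a'$, set $a=T^*a'$ and go to Step 4. If it returns a point $y$, record $(x_i,v_i,y_i)=(x,v,y)$, increase $i$ by one and go to Step 1.

**Step 4:** Replace $E$ by $\{z\in E:\langle a,x-z\rangle\ge\delta_i/4\}$ and go to Step 1.

## 4. Convergence analysis

The three lemmas concern Algorithm 3.2, with $A$ $L$-Lipschitz and $MVI(A,Q)\ne\emptyset$. A *run* lasts from a visit to Step 1 until the next such visit or until termination. An execution of Step 4 is *regular* if it passes its Test and $\|u^+\|>200\hat Ls$. For a regular execution, with $q$ not yet moved, write

$$z=q-y,\quad z^+=q-y^+,\quad g^+=\frac{u^+}{\|u^+\|},\quad d^+=\langle g^+,z^+\rangle,\quad\tilde g=\frac{w-y^+}{\sigma},\quad\theta=\|\tilde g-g\|.$$

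**Lemma 4.1.** *On each entry into Step 4 we have $\|q-y\|\le r-4s$, and the step is well defined. Every point $y$ examined in Step 3 satisfies $\|y-q_0\|\le\delta$. In a regular execution,*

$$\|\tilde g\|=1,\qquad\|g^+-\tilde g\|\le\theta/72. \tag{4.1}$$

*Proof.* A Move projects $q$ onto a hyperplane through $y$, so it does not increase $\|q-y\|$. Since $s\le r/8$, the first entry of a run has $\|q-y\|\le r/2\le r-4s$.

Assume the bound at some entry. Then

$$b\le\tfrac1{64},\qquad\|w-y\|\le\tfrac s8,\qquad\tfrac78s\le\sigma\le\tfrac98s. \tag{4.2}$$

The feasible set of (3.1) is weakly compact, and $y\in Q$ is an interior point of the ball. Hence a minimizer and a multiplier exist. Moreover,

$$\|q-y^+\|\le(1-b)\|q-y\|+\sigma\le r-2s. \tag{4.3}$$

If the Test is passed but the execution is not regular, $s$ is halved before the next entry. In that case (4.3) gives the required bound.

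Now let the execution be regular. The Test and the nonexpansiveness of $P_Q$ give

$$\|u^+-\nu(w-y^+)\|\le\hat L\|y^+-w+\sigma g\|=\hat L\sigma\theta\le2\hat L\sigma<\|u^+\|.$$

Thus $\nu>0$, and so $\|\tilde g\|=1$. By (2.1),

$$\|g^+-\tilde g\|\le\frac{2\hat L\sigma\theta}{200\hat Ls}\le\frac{\theta}{72},$$

which proves (4.1).

Put $\rho=r-4s\ge r/2$ and

$$\zeta=z^+-\sigma g^+=(1-b)z+\sigma(\tilde g-g^+).$$

Since $b\rho\ge s/16$ and $\theta\le2$, we have $\|\zeta\|\le\rho-s/32$. If a Move follows, the new vector $q-y$ is the component of $\zeta$ orthogonal to $g^+$, so its norm is at most $\rho$. If $d^+\le r/144$, then

$$\|z^+\|^2=\|\zeta\|^2+2\sigma d^+-\sigma^2\le\rho^2-\frac{\rho s}{32}+\frac{rs}{64}\le\rho^2.$$

This completes the induction.

Finally, on arrival at Step 3 we have $\|q-y\|\le r\le\delta/2$ and $\|q-q_0\|<\delta/2$. □

The next lemma is the key estimate. The unknown multiplier enters only through a difference of logarithms, which telescopes.

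**Lemma 4.2.** *Let $\mu>0$, and let $\mu A$ be monotone on a set containing the points $y,y^+$ of a regular execution. Put $m=\log(\mu(y)\|u\|)$ and $m^+=\log(\mu(y^+)\|u^+\|)$. Then*

$$d^+-d\ge\frac s2+8r(m^+-m). \tag{4.4}$$

*Proof.* Put $\Delta=y-y^+=z^+-z$. Since $z^+=(1-b)z+\sigma\tilde g$,

$$\Delta=\sigma\tilde g-bz,\qquad(1-b)\Delta=\sigma\tilde g-bz^+.$$

Define

$$X=\frac{d^+-d}{8r},\qquad Y=\frac{\sigma\theta^2}{2s},\qquad Z=X+\frac{Y}{72^2}.$$

Using $\sigma=s+bd$ and (4.1), we obtain

$$\langle g,\Delta\rangle=s(1-Y),\qquad(1-b)\langle g^+,\Delta\rangle\ge s(1-Z).$$

Since $N_Q(y)$ is a cone, $e^mg\in\mu(y)Ay+N_Q(y)$, and likewise at $y^+$. The monotonicity of $\mu A+N_Q$ gives $e^m\langle g,\Delta\rangle\ge e^{m^+}\langle g^+,\Delta\rangle$. Therefore

$$(1-b)(1-Y)\ge e^{m^+-m}(1-Z). \tag{4.5}$$

By (4.1) and (4.2),

$$|d^+-d|\le\|g^+-g\|\|z\|+\|\Delta\|\le\tfrac{73}{72}\theta r+\tfrac54s,\qquad\tfrac7{16}\theta^2\le Y\le\tfrac9{16}\theta^2.$$

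Hence $|Z|\le\theta/7+5b/4<1/2$, and

$$Z^2\le\tfrac2{49}\theta^2+\tfrac{25}8b^2\le\tfrac12(Y+b).$$

In particular, both sides of (4.5) are positive. Taking logarithms and using $-\log(1-Z)\le Z+Z^2$ gives

$$m^+-m\le-b-Y+Z+Z^2\le X-b/2.$$

Multiplying by $8r$ yields (4.4). □

**Lemma 4.3.** *Suppose that $A$ has distortion at most $\Gamma$ on*

$$U=\{y\in Q:\|y-q_0\|\le\delta,\ \|Ay\|>\varepsilon\},$$

*and put $\kappa=\max\{1,L\delta/\varepsilon\}$. Algorithm 3.2 stops after at most $c\,\Psi(\kappa,\Gamma)$ evaluations of $A$, where $c$ is an absolute constant. It returns either*

- (i) *a point $y\in Q$ with $\|y-q_0\|\le\delta$ and $\operatorname{res}_A(y)\le\varepsilon$, or*
- (ii) *a unit vector $a$ with $\langle a,q_0-p\rangle\ge\delta/4$ for all $p\in MVI(A,Q)$.*

*Proof.* In Step 2 we have $\|y-\bar y\|\le\|y-q\|$. Once the Test is passed,

$$\|u\|\le3\hat L\|q-y\|,\qquad\langle u,q-y\rangle\ge\hat L\|q-y\|^2. \tag{4.6}$$

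So a Move in Step 2 has $d>r/6$, and every Move has $d>r/144$.

*The output.* A returned point satisfies (i) by Lemma 4.1. Let $p\in MVI(A,Q)$. By (2.2), $\langle g,q-p\rangle\ge d$, so each Move lowers $\|q-p\|^2$ by at least $d^2$. Consequently

$$2\langle q_0-q,q_0-p\rangle\ge\|q_0-q\|^2+\Sigma.$$

When a cut is returned, the right side is at least $\delta^2/4$ and at least $\|q_0-q\|^2$. Hence $q\ne q_0$, and the right side is at least $\delta\|q_0-q\|/2$. This gives (ii).

*The size of $\hat L$ and $k$.* The estimate $\hat L$ is doubled only when $\hat L<L$. So $\hat L\delta/\varepsilon\le2\kappa$ throughout.

On leaving Step 2, (4.6) gives $\|u\|\le\frac32\hat Lr$. Step 4 is therefore reached only if $k<\hat L\delta/\varepsilon$. It follows that, throughout,

$$k\le2\hat L\delta/\varepsilon. \tag{4.7}$$

The same bound on $\|u\|$ shows that the initial $s=r/8$ is halved before it is used. So at the first execution of Step 4 with any given $s$,

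$$\varepsilon<\|u\|\le400\hat Ls. \tag{4.8}$$

Let $\Gamma<\infty$, and suppose that Step 3(c) doubles $k$ after $N$ executions with the present $s$. These executions are consecutive and regular, and their endpoints lie in $U$. We sum (4.4) over them, using three facts.

- Each Move resets $d$ to zero and leaves $m$ unchanged. Since $\Sigma<k^2r^2$, the lengths of the Moves add up to at most $144k^2r$.
- The first and last values of $d$ differ by at most $2r$.
- The first $\|u\|$ is at most $400\hat Ls$ and the last exceeds $200\hat Ls$. So the first $m$ exceeds the last by at most $\log(2\Gamma)$.

We obtain

$$Ns/2\le2r+144k^2r+8r\log(2\Gamma).$$

Since $N>310k^2r/s$, this forces $k^2<\log(2\Gamma)$. Hence $k\le2\sqrt{1+\log\Gamma}$ throughout.

*The cost.* A run executes Step 2 at most $36k^2+1$ times. For each $s$ it executes Step 4 at most $311k^2r/s$ times. The values of $s$ are obtained by halving, so (4.8) bounds the sum of $1/s$ over the values used by $800\hat L/\varepsilon$.

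Each execution needs two evaluations. By (4.7), a run therefore costs $O(k\hat L\delta/\varepsilon)$ evaluations. Each restart doubles $k\hat L$, so the total cost is at most twice the bound for the last run. The bounds on $k$ and $\hat L$ finish the proof. □

**Theorem 4.4.** *Let $A:Q\to H$ be $L$-Lipschitz, and let a point of $MVI(A,Q)$ lie within distance $R$ of $q_0$. Let $K=LR/\varepsilon\ge1$, and suppose that $A$ has distortion at most $\Gamma\in[1,\infty]$ on $\{y\in Q:\|Ay\|>\varepsilon\}$. Then Algorithm 3.2 with $\delta=5R$ returns $y$ with $\operatorname{res}_A(y)\le\varepsilon$ after at most $25c\,\Psi(K,\Gamma)$ evaluations.*

*Proof.* Alternative (ii) of Lemma 4.3 would give $R\ge5R/4$, so (i) holds. Also $\Psi(5K,\Gamma)\le25\Psi(K,\Gamma)$. □

For a Lipschitz operator $\varphi M$ as in Remark 2.4 that has a dual solution, the cost is $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$, whatever the zero set of $\varphi$.

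**Theorem 4.5.** *Let Assumption 3.1 hold, and put $R=\operatorname{dist}(x_0,\Omega_D)$.*

(a) *For every $i$, Algorithm 3.3 records an $(\varepsilon_i,\delta_i)$-solution. While the index equals $i$, it evaluates each of $S,T,T^*$ at most*

$$J_i=1+16\max\{1,\|T\|^2\}R^2/\delta_i^2$$

*times.*

(b) *Suppose that, in every ball of radius $\delta_i$, each of $A$ and $B$ has distortion at most $\Gamma_i$ on the set where its norm exceeds $\varepsilon_i$. While the index equals $i$, the algorithm makes at most*

$$2c\,J_i\,\Psi\big(\max\{1,L\delta_i/\varepsilon_i\},\Gamma_i\big)$$

*evaluations of $A$ and $B$.*

(c) *The sequence $\{x_i\}$ converges strongly to some $\bar x\in\Omega$ with $\|\bar x-x_0\|\le R$. If $A$ and $B$ are pseudomonotone, then $\bar x=P_\Omega x_0$, which is the minimum-norm solution when $x_0=0$.*

*Proof.* For $p\in\operatorname{Fix}(S)$ we have $2\langle x-Sx,x-p\rangle\ge\|x-Sx\|^2$. Together with Lemma 4.3(ii), this shows that $\Omega_D\subset E$ throughout.

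The sets $E$ decrease. Hence, if $x'$ is computed later than $x$, the projection inequality gives

$$\|x'-x\|^2\le\|x'-x_0\|^2-\|x-x_0\|^2,\qquad\|x'-x_0\|\le R. \tag{4.9}$$

In Step 4 we have $\|a\|\le\max\{1,\|T\|\}$. So each cut moves $x$ by at least $\delta_i/(4\max\{1,\|T\|\})$. By (4.9), at most $J_i-1$ cuts occur with index $i$. Lemma 4.3, which always applies with $\Gamma=\infty$, now gives (a) and (b).

By (4.9), $\{x_i\}$ is a Cauchy sequence, and its limit $\bar x$ satisfies $\|\bar x-x_0\|\le R$. The continuity of $S$ gives $S\bar x=\bar x$. Also $y_i\to T\bar x$, so $T\bar x\in Q$, and

$$\langle Ay_i,y-y_i\rangle\ge-\varepsilon_i\|y-y_i\|,\quad\forall y\in Q.$$

Passing to the limit gives $T\bar x\in VI(A,Q)$. In the same way, $v_i\to\bar x$ gives $\bar x\in VI(B,C)$.

In the pseudomonotone case $\Omega=\Omega_D$ is closed and convex, so $\bar x=P_\Omega x_0$. □

## 5. Worst-case example

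We now show that (1.4) is nearly sharp. Ignoring logarithms, the idea is as follows. Take $n$ orthogonal monotone problems, each with a solution of norm $\ell$ and each requiring $\ell$ evaluations. The combined solution has norm $\ell\sqrt n$. Weights of total range $e^n$ force the problems to be solved one after another, at cost $\ell n$. The difficulty is to keep a Lipschitz constant that does not depend on the weights.

**Example 5.1.** Fix $R\ge1000$ and put $D=8\log R$ and $\eta=R^{-6}$. Let $n,\ell$ be positive integers with

$$6D\ell\sqrt n\le R, \tag{5.1}$$

and put $\theta=3D/\sqrt\ell$. In this section $d>\ell$ denotes a dimension.

*One block.* Let $e_1,\dots,e_\ell$ be orthonormal in $\mathbb R^d$, and define

$$F(y)=y-2\ell\theta e_1-\sum_{i=2}^{\ell}(\langle y,e_{i-1}\rangle-\theta)_+\,e_i. \tag{5.2}$$

This operator is 2-Lipschitz. Since $\sum_{i=2}^\ell|h_{i-1}h_i|\le\cos\frac{\pi}{\ell+1}\sum_{i=1}^\ell h_i^2$, it is strongly monotone with modulus $1/(2\ell^2)$. Its zero is

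$$\xi=\sum_{i=1}^\ell(2\ell-i+1)\theta e_i,\qquad\|\xi\|\le6D\ell.$$

Put $\operatorname{sh}(v)=\nabla\cosh\|v\|=(\sinh\|v\|)v/\|v\|$. For $x\in\mathbb R^d$, define $v=v(x)$ by

$$F(x-v)=\eta\operatorname{sh}(v). \tag{5.3}$$

The map $v\mapsto\eta\operatorname{sh}(v)-F(x-v)$ is continuous and strongly monotone. So $v(x)$ exists, is unique, and is Lipschitz in $x$. Write

$$y=x-v,\qquad\psi=\|v\|,\qquad\Theta=\operatorname{sh}(v).$$

The monotonicity of $F$ gives $\langle F(x),v\rangle\ge\langle F(y),v\rangle=\eta\|\Theta\|\psi$, and hence $\eta\|\Theta\|\le\|F(x)\|$. For $\|x\|\le3R$ we have $\|F(x)\|\le8R$, and therefore

$$e^\psi\le2\cosh\psi\le2(1+8R^7)\le e^D. \tag{5.4}$$

*The weights.* Let $H=(\mathbb R^d)^n$, and give each block its own orthonormal frame. A subscript $j$ refers to block $j$. Define the nonincreasing Lipschitz function

$$\chi(\tau)=\begin{cases}1,&\tau\le0,\\ e^{-\tau},&0\le\tau\le3D-1,\\ e^{-\tau}(3D-\tau)^2,&3D-1\le\tau\le3D,\\ 0,&\tau\ge3D.\end{cases}$$

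Put $t_j=3D(n-j)$ and $c_j(t)=\chi(t-t_j)$. For $x\in H$ with $\|x\|\le3R$, let the *level* $t=t(x)$ be the least $t\ge0$ such that

$$\sum_{j=1}^nc_j(t)\cosh\psi_j\le2n+t. \tag{5.5}$$

The left side is Lipschitz in $x$ and nonincreasing in $t$, so $t(x)$ is Lipschitz. Equality holds in (5.5) if $t(x)>0$. All the weights vanish at $t=3nD$. Hence

$$t(x)\le3nD,\qquad2n+3nD\le R^2. \tag{5.6}$$

*The operator.* With $t=t(x)$, put

$$g(x)=\big(c_j(t)\Theta_j\big)_{j=1}^n,\qquad M(x)=e^tg(x),\qquad A_0(x)=\frac{g(x)}{\max\{\|g(x)\|,\sqrt n\}}.$$

These maps vanish at $x^*=(\xi_1,\dots,\xi_n)$, and $\|x^*\|\le R$ by (5.1).

**Lemma 5.2.** *On the ball $\|x\|\le3R$, the operator $M$ is monotone, and $A_0$ is 4-Lipschitz with distortion at most $e^{4nD}$.*

*Proof.* Let $x$ move along a segment in the ball, and let a dot denote differentiation along it. All the quantities above are Lipschitz, so it suffices to estimate derivatives almost everywhere.

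In one block, the Hessian $\mathcal H$ of $\cosh\|v\|$ has the radial eigenvalue $\cosh\psi$. Its other eigenvalues equal $\sinh\psi/\psi\le\cosh\psi$. We have $\dot\Theta=\mathcal H\dot v$. Put $\alpha=\langle\mathcal H\dot v,\dot v\rangle^{1/2}$. Then

$$\|\dot\Theta\|,\ |\langle\Theta,\dot v\rangle|\le\alpha\sqrt{\cosh\psi},\qquad\langle\dot\Theta,\dot y\rangle\ge\frac{\|\dot y\|^2}{2\ell^2\eta}, \tag{5.7}$$

where the last inequality follows from (5.3). It implies $\alpha^2\le\langle\dot\Theta,\dot x\rangle$, and so

$$\|\dot\Theta\|,\ |\langle\Theta,\dot v\rangle|\le\cosh\psi\,\|\dot x\|. \tag{5.8}$$

The derivative of a Lipschitz function vanishes almost everywhere on each level set. So at almost every point, either $\dot t=0$, or $t>0$ and every $c_j$ is differentiable at $t$. In the first case, all terms containing $\dot t$ below are absent. In the second case, differentiating the equality in (5.5) gives

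$$\sum_jc_j\langle\Theta_j,\dot v_j\rangle=\Big(1+\sum_j|c_j'|\cosh\psi_j\Big)\dot t. \tag{5.9}$$

*The Lipschitz bound.* Let $h\in\mathbb R^n$ have entries $h_j=c_j\cosh\psi_j$. We have $\dot g_j=c_j\dot\Theta_j+c_j'\dot t\,\Theta_j$. By (5.8) and (5.9),

$$\|\dot g\|\le\|h\|\|\dot x\|+|\dot t|\sum_j|c_j'|\cosh\psi_j\le2\|h\|\|\dot x\|.$$

Since $h_j\le1+\|g_j\|$, we have $\|h\|\le2\max\{\|g\|,\sqrt n\}$. Hence

$$\|\dot A_0\|\le\frac{\|\dot g\|}{\max\{\|g\|,\sqrt n\}}\le4\|\dot x\|.$$

*Monotonicity.* We have

$$e^{-t}\langle\dot M,\dot x\rangle=\sum_j\Big[c_j\langle\dot\Theta_j,\dot x_j\rangle+(c_j+c_j')\dot t\,\langle\Theta_j,\dot x_j\rangle\Big].$$

This is nonnegative if $\dot t=0$. Otherwise, substitute $\dot x_j=\dot v_j+\dot y_j$ and use (5.9). The right side becomes

$$\dot t^2+\sum_j\Big[c_j\alpha_j^2+c_j'\dot t\langle\Theta_j,\dot v_j\rangle+|c_j'|\cosh\psi_j\,\dot t^2\Big]+\sum_j\Big[c_j\langle\dot\Theta_j,\dot y_j\rangle+(c_j+c_j')\dot t\langle\Theta_j,\dot y_j\rangle\Big].$$

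Blocks with $c_j=0$ contribute nothing, and for them we put $\omega_j=0$. For the other blocks, apply (5.7) and minimize over $\alpha_j$ and $\|\dot y_j\|$. The expression is then at least $\dot t^2(1-\sum_j\omega_j)$, where

$$\omega_j=\Big(\frac{c_j'^2}{4c_j}-|c_j'|\Big)\cosh\psi_j+\frac{\ell^2\eta\,(c_j+c_j')^2}{2c_j}\|\Theta_j\|^2.$$

With $\tau=t-t_j$, there are three cases.

- If $\tau<0$, then $c_j=1$ and $c_j'=0$. By (5.5) and (5.6), $\|\Theta_j\|\le R^2$. These blocks together contribute at most $n\ell^2\eta R^4/2\le1/2$.
- If $0<\tau<3D-1$, then $c_j'=-c_j$, and so $\omega_j\le0$.
- At most one block has $3D-1<\tau<3D$. For it, $c_j'^2/c_j\le9e^{-\tau}$ and $(c_j+c_j')^2/c_j=4e^{-\tau}$. By (5.4), $\omega_j\le5e^{2D-\tau}\le5e^{1-D}\le1/2$.

Thus $\langle\dot M,\dot x\rangle\ge0$, and $M$ is monotone.

Finally, $M=\mu A_0$ with $\mu=e^t\max\{\|g\|,\sqrt n\}$. By (5.5) and (5.6), $1\le\mu\le e^{3nD}R^2\le e^{4nD}$. □

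Number the $n\ell$ frame vectors consecutively, block after block, and regard them as vectors of $H$. Call $x$ *$k$-blind* if $\langle x,e_i\rangle\le\theta/2$ for all $i>k$. Put $p=\lceil\log_2\ell\rceil+2$, and note that $p\le D$.

**Lemma 5.3.** *Let $0\le k<n\ell$. For every $k$-blind $x$ with $\|x\|\le3R$, we have $\|A_0(x)\|=1$. At all such points, $A_0(x)$ agrees with a Borel function of $x$ and of the frame vectors with indices at most $k+p$.*

*Proof.* Let block $j$ contain the vector numbered $k+1$. We first work inside this block and use its local numbering, so that $0\le k<\ell$.

By (5.2),

$$|\langle x-\xi,e_i\rangle|\le|\langle F(x),e_i\rangle|+|\langle x-\xi,e_{i-1}\rangle|,$$

where the last term is absent for $i=1$. Summing over $i$ and using $\langle x,e_\ell\rangle\le\theta/2$ gives $\ell\theta\le\sqrt\ell\,\|F(x)\|$. That is,

$$\|F(x)\|\ge3D. \tag{5.10}$$

By (5.4), $\|v\|\le D$, so $\|F(y)\|\ge D$. It follows from (5.3) that

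$$v=\lambda F(y)\ \text{ for some }0<\lambda\le1,\qquad\cosh\psi\ge D/\eta>R^2. \tag{5.11}$$

Put $a_i=(\langle y,e_i\rangle-\theta)_+$. Since $\|v\|\le D$, we have $a_{k+1}\le D$. For $k+2\le i\le\ell$, the equation $x=y+\lambda F(y)$ gives

$$\langle y,e_i\rangle=\frac{\langle x,e_i\rangle+\lambda a_{i-1}}{1+\lambda}\le\frac{\theta+a_{i-1}}2.$$

Thus $a_i\le(a_{i-1}-\theta)_+/2$. Since $D/\ell\le\theta$, we get $a_i=0$ whenever $i\ge k+p$.

Consequently $v$ also solves (5.3) when the terms with $i>k+p$ are deleted from (5.2). That truncated equation has a unique solution, and it involves only the first $k+p$ vectors.

We return to $H$. By (5.6) and (5.11), block $j$ alone makes (5.5) fail for all $t\le t_j$. For $t\ge t_j$, all later blocks have weight zero. So $t(x)$ and $A_0(x)$ are unchanged if we truncate block $j$ as above and replace $c_{j+1},\dots,c_n$ by zero. These truncated formulas define the required function.

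Finally, $t(x)>0$, so equality holds in (5.5). Hence $\sum_{j'}(1+\|g_{j'}\|)\ge2n$, which gives $\|g\|\ge\sqrt n$ and $\|A_0(x)\|=1$. □

In the next theorem, a randomized method chooses each query, and its output, as a Borel function of a random seed and the previous answers. It may know $Q$ and all the parameters, and it may query outside $Q$.

**Theorem 5.4.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $K=LR/\varepsilon\ge K_0$ and $\Gamma\in[1,\infty]$. Then there is a Euclidean space $H$ such that, with $Q=\{x\in H:\|x\|\le2R\}$, the following holds.*

*For every randomized method making at most*

$$c_0\,\Psi(K,\Gamma)/\log^3K$$

*evaluations, there is an $L$-Lipschitz quasimonotone operator $A:H\to H$ such that*

- (i) *$A$ has distortion at most $\Gamma$ on $Q$;*
- (ii) *$MVI(A,Q)$ contains a point of norm at most $R$;*
- (iii) *with probability at least $9/10$, the method fails to output $y\in Q$ with $\operatorname{res}_A(y)\le\varepsilon$.*

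*Proof.* After rescaling the variable and the operator, we may assume $L=5$, $\varepsilon=1/5$ and $R=K/25\ge1000$.

*The parameters.* If $\log\Gamma\ge4D$, use Example 5.1 with

$$n=\Big\lfloor\min\Big\{\frac{\log\Gamma}{4D},\frac{R^2}{36D^2}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{R}{6D\sqrt n}\Big\rfloor.$$

If $\log\Gamma<4D$, take $n=1$ and $\ell=\lfloor R/(6D)\rfloor$, and replace $A_0$ by the monotone operator $F/2$. By (5.2) and (5.10), Lemma 5.3 remains valid for it, with $\|A_0(x)\|\ge1$.

In both cases, $A_0$ has distortion at most $\Gamma$. For a suitable absolute constant $c_0$,

$$\frac{n\ell}{p}\ge\frac{R\sqrt n}{12D^2}>c_0\frac{\Psi(K,\Gamma)}{\log^3K}. \tag{5.12}$$

*The operator.* Put

$$A(x)=\min\{1,\,3-\|x\|/R\}\,A_0(x)\qquad\text{for }\|x\|\le3R,$$

and $A=0$ elsewhere. In the first case, $A_0$ is 4-Lipschitz and bounded by 1. In the second, it is 1-Lipschitz and bounded by $4R$ on this ball. In either case $A$ is 5-Lipschitz.

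Inside the ball, $A$ is a nonnegative multiple of a monotone operator that vanishes at $x^*$. Outside, it is zero. Hence $A$ is quasimonotone on $H$, and (i) and (ii) hold.

We claim that

$$\operatorname{res}_A(y)\ge\|Ay\|/4,\quad\forall y\in Q. \tag{5.13}$$

This is clear at interior points. Let $\|y\|=2R$ and $u=Ay+\nu y$ with $\nu\ge0$. Then

$$3R\|u\|\ge\langle u,y-x^*\rangle\ge\nu\langle y,y-x^*\rangle\ge R\|\nu y\|.$$

So $\|Ay\|\le4\|u\|$, which proves (5.13).

*The random frames.* Choose the frames of the blocks independently and uniformly, and independently of the seed. By adding unused queries, we may assume that the method makes exactly $N$ evaluations, where $Np<n\ell$ by (5.12).

Simulate the method, answering its $m$-th query with the function of Lemma 5.3 for $k=(m-1)p$ in place of $A_0$. Call the simulated queries $x^1,\dots,x^N$ and the simulated output $x^{N+1}$. Then $x^m$ depends only on the seed and the first $(m-1)p$ frame vectors.

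Given these data, each later vector $e_i$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell$. Chebyshev's inequality gives

$$\mathbb P\big(\|x^m\|\le3R,\ \langle x^m,e_i\rangle>\theta/2\big)\le\frac{36R^2}{\theta^2(d-\ell)},\qquad i>(m-1)p.$$

There are at most $(n\ell)^2$ pairs $(m,i)$. Choose $d$ so large that these probabilities sum to at most $1/10$.

With probability at least $9/10$, every $x^m$ is then $(m-1)p$-blind or has norm greater than $3R$. On this event, Lemma 5.3 and induction show that the simulation coincides with the actual computation. If the output lies in $Q$, Lemma 5.3 and (5.13) give it a residual of at least $1/4>\varepsilon$. By Fubini's theorem, some fixed choice of frames satisfies (iii). □

**Remark 5.5.** Taking $C=H$, $B=0$ and $S=T=I$ shows that the same lower bound holds for $(\varepsilon,\delta)$-solutions of (1.3), for every $\delta$. So Theorem 4.5(b) is optimal in $K$ and $\Gamma$, up to a factor $O(\log^3K)$, when $\delta/R$ is fixed and $\|T\|\le1$. The operators in Theorem 5.4 act in finite dimensions, so they also satisfy the weak continuity assumption of [13].

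## 6. Conclusion

For Lipschitz quasimonotone variational inequality problems with a dual solution, the dimension-free evaluation complexity is $K\min\{\sqrt{1+\log\Gamma},K\}$, up to a factor $O(\log^3K)$. The exponent 1 of the monotone case persists while $\log\Gamma=K^{o(1)}$. It then increases continuously, and reaches the exponent 2 of the extragradient method at $\log\Gamma=K^2$. The same procedure gives a strongly convergent self-adaptive method for the split problem under Assumption 3.1.

Two questions remain. We have not removed the factor $\log^3K$, and we have not shown that Theorem 4.5(b) is optimal as $\delta/R\to0$. The numerical constants were chosen to simplify the proofs, and we make no claim about practical performance.
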